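# Locally Private Community Detection: The Optimal Privacy Budget under Unlimited Interaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study community detection when every node keeps its own contact list and publishes only differentially private messages. In the two-community stochastic block model with $n$ nodes and average degree $d$, a trusted curator needs a privacy budget of order $1/d$. We prove that without a curator the right order is $\sqrt{\log n}/d$, for all $\ln n\le d\le n^{0.01}$. Above a constant multiple of this value, a simple protocol labels almost every node correctly. Below a smaller constant multiple, no protocol beats random guessing, whatever its number of rounds, message length or running time. The lower bound also shows that at bounded degree no fixed privacy budget permits weak recovery.

## 1 Introduction

Many networks are stored nowhere in full. In a messaging service with on-device contact lists, for example, each user knows her own neighbors and nobody knows the graph. The provider may want to find communities of users, while the users want to hide individual contacts. Edge local differential privacy [2] formalizes this requirement: everything a user publishes must be insensitive to each entry of her list.

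The cost of this requirement has been unknown even for the two-community stochastic block model. A trusted curator can label most nodes correctly with budget $\epsilon=O(1/d)$, and so succeeds on graphs of bounded degree [3]. The published local guarantees that we know of need degree at least about $\sqrt n$ at a fixed budget [4], [5]. We know of no lower bound that prevents a local protocol with enough interaction from matching the curator.

We determine this cost. Our starting point is the distributed learner of Li, Zhou, Chen and Jiang [1]. There, nodes exchange Laplace-perturbed states over a changing graph and continue only from published values. Each private sample enters one update, so the privacy loss does not grow with time, and mini-batches reduce the effect of the noise. We apply this idea when the private samples are the edges themselves. Our protocol reads each edge once and alternates between large and small batches. Most of the paper is devoted to proving that no other protocol does substantially better.

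Write $B=1+\epsilon^2d$. Our contributions are as follows.

- We give a protocol with $O(\log n)$ rounds that labels a $1-o(1)$ fraction of the nodes correctly when $\epsilon^2d^2\ge C\sqrt B\,\ln n$ (Theorem 2).
- We prove that every fully interactive protocol has vanishing overlap with the communities when $\epsilon^2d^2B^3\le c\ln n$ and $1\le d\le n^{0.01}$ (Theorem 3).
- For $\ln n\le d\le n^{0.01}$, these bounds match and give the threshold $\epsilon=\Theta(\sqrt{\log n}/d)$. At any fixed $\epsilon$, the degree must grow as a power of $\log n$ (Corollary 1).

Section 2 reviews earlier work, and Section 3 defines the model. Section 4 presents the protocol and analyzes its privacy and accuracy. Section 5 proves the lower bound. Section 6 discusses what remains open.

## 2 Related Work

Without privacy, weak recovery is possible at bounded degree above the Kesten–Stigum threshold [6], [7]. With a trusted curator, Seif et al. [8] studied exact recovery. Chen et al. [3] showed that a budget of order $\log(1/\zeta)/d$ is necessary and sufficient for error $\zeta$ with probability $1-\zeta$, provided the degree is large enough. Recent efficient algorithms appear in [9], [10].

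In the local model, Hehir et al. [4] proved that spectral clustering after randomized response is consistent at degrees above $\sqrt n$. The randomized-response method of [8] works at logarithmic degree, with $\epsilon=\Omega(\log n)$. Suppakitpaisarn and Mukherjee [5] used an interactive power iteration on well-clustered graphs of minimum degree $\tilde\Omega(\sqrt n)$.

Fully interactive local privacy was studied in [11], [12] for independent samples. Our inputs are dependent, because two users know each edge. Eden et al. [13] proved interactive lower bounds in the graph setting for triangle counting.

Several of our tools are borrowed. The protocol uses parallel composition [14] as in [1], and it is related to the noisy power method [15] and to averaging dynamics [16]. The view that adaptive measurements can increase the overlap only geometrically comes from lower bounds for PCA [17]. We decouple the posterior by pinning [18], [19], following its use in the rigorous cavity method [20]. What we add is a way to charge each doubling of the overlap to the privacy budget, with no restriction on the rounds.

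## 3 Preliminaries

**Notation:** We fix $\gamma\in(0,1)$ and an arbitrary constant $\epsilon_0\ge1$. Positive constants $c,C$ depend only on these two numbers and may change between lines. Limits are as $n\to\infty$ and are uniform over protocols. For a probability measure $b$, we write $b(g)$ for the mean of $g$. For an array $M$ with $n$ rows, $\|M\|^2=n^{-2}\sum_{i,l}M_{il}^2$.

**Stochastic Block Model:** Let $p=d/n\le1/4$.

**Assumption 1.** The labels $\sigma_1,\dots,\sigma_n$ are independent uniform signs. Given the labels, each edge $\{i,j\}$ is present independently with probability $p(1+\gamma\sigma_i\sigma_j)$.

Let $A_{ij}$ be the edge indicator. Node $i$ knows only its neighbor set $N_i$. The *overlap* of $\hat\sigma\in\{\pm1\}^n$ is $|\langle\hat\sigma,\sigma\rangle|/n$. *Weak recovery* means that the expected overlap stays bounded away from zero.

**Local Privacy:** Nodes write on a public board and may use public and private coins. The board determines who writes next, and a node may write any number of times. The estimate is a function of the final transcript $\Pi$, which includes the public coins.

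**Definition 1.** A protocol is *$\epsilon$-edge locally private* if, for arbitrary input lists, adding or deleting one element of one list changes the probability of every transcript event by a factor of at most $e^\epsilon$.

This covers protocols built from local randomizers whose budgets sum to $\epsilon$, but it does not require such accounting. For the lower bound, protocols write $T$ bits, where $T$ is finite but otherwise arbitrary.

**The Curator's Benchmark:** For comparison, recall the exponential mechanism, used for this problem in [3], [8]. Sample $x\in\{\pm1\}^n$ with probability proportional to $e^{\epsilon q(x)/2}$, where $q(x)=\sum_{i<j}(A_{ij}-p)x_ix_j$. Given $\sigma$, the score has mean $\gamma p(\langle x,\sigma\rangle^2-n)/2$. For $d\ge1$, Bernstein's inequality bounds all its deviations by $O(n\sqrt d)$, and sampling loses $O(n/\epsilon)$. The overlap is therefore $1-O(d^{-1/2}+(\epsilon d)^{-1})$ with high probability.

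## 4 Locally Private Community Detection

Let $R=\lceil\log_2n\rceil$. Fix five disjoint *large* blocks $D_1,D_2,W_1,W_2,W_3$, each of size $2\lfloor n/12\rfloor$. From the remaining nodes, form disjoint *small* blocks $E_1,\dots,E_R$, each of size $2\lfloor n/(12R)\rfloor$. Split every block into couples. The schedule $V_0,\dots,V_{2R+5}$ is

$$D_2,\ D_1,\ E_1,\ D_2,\ E_2,\ D_1,\ \dots,\ E_R,\ D_*,\ W_1,\ W_2,\ W_3,\ [n]\setminus(W_2\cup W_3),$$

where $D_*$ continues the alternation of $D_1$ and $D_2$. In particular, $V_{2r}=E_r$ for $1\le r\le R$.

> **Algorithm 1.**
>
> 1. Set $x_j=1$ for $j\in V_0$.
> 2. For $k=1,\dots,2R+5$:
>    - Each $i\in V_k$ publishes $y_i=\sum_{j\in N_i\cap V_{k-1}}x_j+\mathrm{Lap}(1/\epsilon)$, with fresh noise.
>    - If $k\le2R+4$, set $x_i=-x_{i'}=\operatorname{sign}(y_i-y_{i'})$ for each couple $\{i,i'\}$ in $V_k$.
> 3. Let $\hat\sigma_i$ be the sign of the last value published by $i$.

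When $B=O(1)$, reading a large block multiplies the overlap by about $\epsilon d$, and reading a small block multiplies it by about $\epsilon d/R$. The factor $1/R$ is paid only once in two rounds, which explains the square root in the threshold.

Rounding the messages to a sufficiently fine and wide finite grid preserves privacy and changes the output with probability $o(1)$. Thus the lower bound also applies to this protocol.

### 4.1 Privacy Analysis

**Theorem 1.** Algorithm 1 is $\epsilon$-edge locally private.

*Proof.* No two blocks are consecutive in the schedule more than once, in either order. Hence each possible edge is read at most once. Fix a transcript, which fixes all the values $x_j$. Changing one list entry changes only one factor of the transcript's density, by shifting the center of a Laplace density by at most one. That factor changes by at most $e^\epsilon$. ∎

### 4.2 Accuracy Analysis

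In this subsection $\epsilon\le1$. We first bound the response of one couple.

**Lemma 1.** Let $a_1,\dots,a_v$ be signs with sum $o\ge0$. Let $\xi_j$ be independent copies of the difference of independent $\mathrm{Ber}(p+\gamma p)$ and $\mathrm{Ber}(p-\gamma p)$ variables. Let $L,L'$ be independent $\mathrm{Lap}(1/\epsilon)$ variables. If $\beta\ge\sqrt{pv+2/\epsilon^2}$, then

$$\mathbb E\operatorname{sign}\Big(\sum_ja_j\xi_j+L-L'\Big)\ge\frac1{18}\min\{1,\gamma po/\beta\}.$$

*Proof.* Match each negative $a_j$ with a positive one. Each of the $o$ unmatched variables can be generated as follows. It is forced to equal one with probability $2\gamma p$. Otherwise it is symmetric, taking each of $\pm1$ with probability at most $p\le1/4$. Such a symmetric variable is a difference of two i.i.d. Bernoulli variables.

The sum therefore has the form $F+Y-Y'$, where $F\sim\mathrm{Bin}(o,2\gamma p)$. Given $F$, the variables $Y,Y'$ are i.i.d., continuous, and have variance at most $\beta^2$. The conditional mean of the sign is $\Pr(|Y-Y'|<F\mid F)$.

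By Chebyshev's inequality, some interval of length $4\beta$ contains $Y$ with probability at least $3/4$. If $F\ge1$, cover it by $\lceil4\beta/F\rceil$ intervals of length $F$. Cauchy–Schwarz gives

$$\Pr(|Y-Y'|<F\mid F)\ge\frac{9/16}{\lceil4\beta/F\rceil}\ge\frac19\min\{1,F/\beta\}.$$

Since $\beta\ge1$, we have $\mathbb E\min\{1,F/\beta\}\ge1-\mathbb Ee^{-F/\beta}\ge1-e^{-\gamma po/\beta}\ge\frac12\min\{1,\gamma po/\beta\}$. ∎

Let $O_k=\sum_{i\in V_k}\sigma_ix_i$ after round $k$. Call a couple *mixed* if its labels differ.

**Lemma 2.** Condition on $\sigma$ and the rounds before $k\le2R+4$. Suppose that $V_k$ has at least $|V_k|/5$ mixed couples, that $\beta^2\ge p|V_{k-1}|+2/\epsilon^2$, and that

$$0<\mu\le\frac1{90}\min\{1,\gamma p|O_{k-1}|/\beta\}.$$

Then $O_k\operatorname{sign}(O_{k-1})\ge\mu|V_k|$, except with probability $\exp(-\mu^2|V_k|/4)$.

*Proof.* The edges read in round $k$ are fresh. An unmixed couple contributes zero to $O_k$. A mixed couple with $\sigma_i=1$ contributes $2\operatorname{sign}(y_i-y_{i'})$. This difference has the form in Lemma 1 with $a_j=\sigma_jx_j$. Reversing signs if necessary, $O_k\operatorname{sign}(O_{k-1})$ has mean at least $2\mu|V_k|$. It is a sum of at most $|V_k|/2$ independent terms in $[-2,2]$, so Hoeffding's inequality applies. ∎

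**Theorem 2.** There is a constant $C_1$ such that, if $\epsilon\le1$ and $\epsilon^2d^2\ge C_1\sqrt B\ln n$, Algorithm 1 has overlap $1-o(1)$ with probability $1-o(1)$.

*Proof.* Take $C_1=4\cdot1260^2/\gamma^2$. The analysis uses only upper bounds on the noise variance. We may therefore decrease $\epsilon$ in the analysis, and $B$ with it, until

$$\gamma^2\epsilon^2d^2=2\cdot1260^2R\sqrt B.$$

Then $B-1\le\epsilon d=O(R^{1/2}B^{1/4})$, so $B=O(R^{2/3})$.

With probability $1-o(1)$, every block has enough mixed couples for Lemma 2. Large blocks have at least $n/7$ nodes, and small blocks have at least $n/(7R)$. We may use $\beta=2\sqrt B/\epsilon$ when a large block is read and $\beta=2/\epsilon$ when a small block is read. The corresponding gains are

$$g_1=\frac{\gamma\epsilon d}{1260\sqrt B},\qquad g_2=\frac{\gamma\epsilon d}{1260R}.$$

They satisfy $g_1g_2=2$, $g_1^2=\Omega(R^{2/3})$ and $g_2^2\ge2/R$.

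Set $\mu_0=R^{-1/12}n^{-1/2}$ and $\mu_k=\min\{1/90,g\mu_{k-1}\}$, where $g$ is the gain of $V_{k-1}$. By the central limit theorem, $|O_0|\ge\mu_0|V_0|$ with probability $1-o(1)$. The bounds on the gains give

$$\mu_{2r}=\min\{1/90,\,2^{r-1}g_1^2\mu_0\}\quad(1\le r\le R+1),$$

and $\mu_k^2|V_k|\ge c\min\{n/R,\,2^kR^{1/6}\}$ for $k\ge1$. The failure probabilities in Lemma 2 thus sum to $o(1)$. On each of $W_1,W_2,W_3$, we obtain $O_k\operatorname{sign}(O_0)\ge n/630$.

Every node's last message reads one of these three blocks, on which $\sum_jx_j=0$. Given $\sigma$ and the past, this message has mean $\gamma p\sigma_iO_k$ and variance at most $2B/\epsilon^2$. By Chebyshev's inequality, its sign differs from $\sigma_i\operatorname{sign}(O_0)$ with probability $O(g_1^{-2})=o(1)$. Markov's inequality finishes the proof. ∎

## 5 Lower Bound for Fully Interactive Protocols

We define an array $M(t)$ that measures what is known about the labels, and a quantity $K(t)$ that measures what the nodes have disclosed about their lists. We show that doubling $\|M\|$ increases $K$ by at least $c/(dB^3)$, while privacy keeps $K$ below about $C\epsilon^2d$. Weak recovery would require $\Omega(\log n)$ doublings.

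**Assumption 2.** We have $\epsilon\le\epsilon_0$, $1\le d\le n^{0.01}$ and $\epsilon d\le\sqrt{\ln n}$.

### 5.1 Posterior Analysis

Fix an $\epsilon$-edge locally private protocol and condition on its public coins. Let $\Pi_t$ be its first $t$ bits. Call $\omega_i=(\sigma_i,N_i)$ the *state* of node $i$.

The nodes' private coins are independent, so the likelihood of $\Pi_t$ is proportional to a product $\prod_iw_i^t(N_i)$. Normalize $w_i^t(\emptyset)=1$. By Definition 1, the ratios

$$\rho_{ij}^t(N)=\frac{w_i^t(N\cup\{j\})}{w_i^t(N\setminus\{j\})},\qquad \chi_{ij}^t(N)=\frac{w_i^t(N\triangle\{j\})}{w_i^t(N)}$$

lie in $[e^{-\epsilon},e^\epsilon]$. Set $X_{ij}(t)=\chi_{ij}^t(N_i)$ and $X_{ii}=1$.

Given $\omega$ and any fixed $N$, the process $w_i^t(N)/w_i^t(N_i)$ is a likelihood ratio. It is therefore a martingale, and it moves only when $i$ writes. In particular, this holds for $X_{ij}$.

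Given the labels, a *trial state* $(s,\tilde N)$ for node $i$ is generated as follows. The sign $s$ is uniform, and $\tilde N$ contains each $j\ne i$ independently with probability $p(1+\gamma s\sigma_j)$. Equivalently, draw a set $S$ with inclusion probabilities $2p$ and keep each $j\in S$ with probability $(1+\gamma s\sigma_j)/2$. Averaging only over the trial state, define

$$Z_i^t(g)=\tilde{\mathbb E}\Big[g(s,\tilde N)\prod_{j\in\tilde N}\rho_{ji}^t(N_j)\Big].\tag{1}$$

Let $U_i$ consist of all other labels and all edges not incident to $i$. Bayes' rule gives

$$\mathbb E[g(\omega_i)\mid U_i,\Pi_t]=\frac{Z_i^t(gw_i^t)}{Z_i^t(w_i^t)}.\tag{2}$$

Extend the second index to $l\in[2n]$ by setting $\rho_{il}^t=1$ when $l=i$ or $l>n$. Writing $s$ also for the function $(s,N)\mapsto s$, define

$$M_{il}(t)=\frac{Z_i^t(s\rho_{il}^tw_i^t)}{Z_i^t(w_i^t)},\qquad K(t)=\frac1n\sum_i\ln\frac{w_i^t(N_i)}{Z_i^t(w_i^t)}+\|X(t)-1\|^2.$$

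Both vanish at $t=0$. For $l>n$, we have $M_{il}(t)=\mathbb E[\sigma_i\mid U_i,\Pi_t]$.

**Error terms:** Call $g$ *tame* if $|g(s,N)|\le Ce^{C\epsilon|N|}$. If a random set $N$ has conditional inclusion probabilities at most $Cp$, then for every fixed $a$,

$$\mathbb Ee^{a\epsilon|N|}\le e^{O_a(\epsilon d)}=n^{o(1)}.\tag{3}$$

Hence $|Z_i^t(g)|\le n^{o(1)}$ for tame $g$. Jensen's inequality gives $Z_i^t(w_i^u)\ge n^{-o(1)}$ for all $t,u$. Both bounds are deterministic.

Write $F\approx F'$ if $\mathbb E(F-F')^2\le n^{-0.31+o(1)}$. This relation is preserved by averages, conditional expectations and $n^{o(1)}$-Lipschitz maps. The last class includes the ratios and logarithms used below.

**Side information:** For the analysis only, an observer receives a random seed independent of $(\omega,\Pi)$. The seed selects a set of nodes of expected size at most $n^{2/3}$, whose states are also revealed. Let $\mathcal G_t$ be generated by this information and $\Pi_t$. An *observable time* is a stopping time of $(\mathcal G_t)$.

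The next lemma shows that the other nodes' messages barely change (1) for a function chosen beforehand.

**Lemma 3.** If $\tau\le\tau'$ are observable and $g$ is tame and $\mathcal G_\tau$-measurable, then $Z_i^{\tau'}(g)\approx Z_i^\tau(g)$.

*Proof.* The function $\Phi(x)=\tilde{\mathbb E}[g(s,\tilde N)\prod_{j\in\tilde N}x_j]$ is affine in each coordinate. By (3), its partial derivatives on $[e^{-\epsilon},e^\epsilon]^{n-1}$ have magnitude at most $pn^{o(1)}$. Since $\rho_{ji}^t(N_j)=X_{ji}(t)$ for $j\notin N_i$,

$$|Z_i^t(g)-\Phi(X_{\cdot i}(t))|\le|N_i|pn^{o(1)}.$$

Only one coordinate of $X_{\cdot i}$ moves at each step. Given $\omega$ and $\mathcal G_\tau$, the process $\Phi(X_{\cdot i}(t))$ is thus a martingale for $t\ge\tau$. Its increment up to $\tau'$ has second moment at most

$$p^2n^{o(1)}\sum_j\mathbb E(X_{ji}(\tau')-X_{ji}(\tau))^2\le p^2n^{1+o(1)}.$$

Both errors are within the tolerance of $\approx$. ∎

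Now fix an observable time $\tau'$ and let $k=\lfloor n^{2/3}\rfloor$. Draw independent uniform nodes $I_1,I_2,\dots$ and an independent uniform $\kappa\in\{0,\dots,k-1\}$. Put $Y_a=(I_a,\omega_{I_a})$, and let $\mathcal F$ be generated by $\mathcal G_{\tau'}$, $\kappa$ and $Y_1,\dots,Y_\kappa$.

Define $\bar Z_i(g)$ as the mean of (1) at time $\tau'$ when the states $\omega_j$ are replaced by *independent* draws from their conditional laws given $\mathcal F$. The transcript and $g$ are held fixed. Then $\bar Z_i$ obeys the same deterministic bounds as $Z_i^{\tau'}$. Define a probability measure $b_i'$ on states by

$$b_i'(g)=\bar Z_i(gw_i^{\tau'})/\bar Z_i(w_i^{\tau'}).$$

**Lemma 4.** For tame $\mathcal F$-measurable functions $g,g_1,\dots,g_n$:

1. $Z_i^{\tau'}(g)\approx\bar Z_i(g)$.
2. $\mathbb E[g(\omega_i)\mid\mathcal F]\approx b_i'(g)$.
3. $\frac1n\sum_ig_i(\omega_i)\approx\frac1n\sum_ib_i'(g_i)$.

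*Proof.* We start with the pinning argument. Let $H_a=H(Y_{a+1}\mid\mathcal G_{\tau'},Y_1,\dots,Y_a)$. By exchangeability, $H_a$ is nonincreasing, and $H_0\le Cd\ln n$.

Consider the joint law of $Y_{\kappa+1},\dots,Y_{\kappa+m}$ given $\mathcal F$. Its expected relative entropy from the product of its marginals is

$$\frac1k\sum_{u=0}^{k-1}\sum_{a=0}^{m-1}(H_u-H_{u+a})\le\frac{m^2H_0}{2k}.$$

By Pinsker's inequality, these two laws can be coupled to disagree with probability at most

$$m\sqrt{H_0/k}.\tag{4}$$

We will repeatedly use the following consequence of Hölder's inequality. If every fixed moment of a variable is at most $n^{o(1)}$, then an event of probability $n^{-0.315}$ contributes at most $n^{-0.31}$ to its mean.

*Part 1.* The thinning description gives $Z_i^{\tau'}(g)=\mathbb E_S\Psi(S,\omega_S)$, where $\Psi$ is $\mathcal F$-measurable and $|\Psi|\le Ce^{C\epsilon|S|}$. With $S'$ an independent copy of $S$,

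$$(Z_i^{\tau'}(g)-\bar Z_i(g))^2=\mathbb E_{S,S'}\big[(\Psi(S,\omega_S)-\bar Z_i(g))(\Psi(S',\omega_{S'})-\bar Z_i(g))\big].$$

The product has mean zero if all the states in its two factors are replaced by independent draws from their conditional laws.

Condition on $|S|$ and $|S'|$, and let $m$ be their sum. The elements of the two sets, each listed in random order, are within total variation $m^2/n$ of $m$ independent uniform nodes. By (4), the replacement can be coupled with failure probability at most

$$\mathbb E\big[m\sqrt{H_0/k}+2m^2/n\big]\le n^{-0.315}.$$

Now apply (3) and Hölder's inequality.

*Part 2.* Let $S^*$ be the set of all revealed nodes, so that $\mathbb E|S^*|\le2n^{2/3}$. Except with probability $O(dn^{-1/3})$, node $i$ is neither in $S^*$ nor adjacent to it. In that case, the law of $\omega_i$ given $(U_i,\mathcal F)$ is the law (2) at time $\tau'$, conditioned on $N\cap S^*=\emptyset$. The stopping rule adds no further conditioning, since the transcript and side information determine it.

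Under (2), the excluded event has probability at most $Cp|S^*|$. So $\omega_i$ can be coupled to a draw from (2) with failure probability at most $n^{-0.315}$. It follows that

$$\mathbb E[g(\omega_i)\mid\mathcal F]\approx\mathbb E\Big[\frac{Z_i^{\tau'}(gw_i^{\tau'})}{Z_i^{\tau'}(w_i^{\tau'})}\,\Big|\,\mathcal F\Big]\approx b_i'(g),$$

where the last step uses Part 1.

*Part 3.* Put $f(i,\omega_i)=g_i(\omega_i)-\mathbb E[g_i(\omega_i)\mid\mathcal F]$. The second moment of $\frac1n\sum_if(i,\omega_i)$ equals $\mathbb E[f(Y_{\kappa+1})f(Y_{\kappa+2})]$. This vanishes under the product of the conditional marginals. Apply (4) with $m=2$, Hölder's inequality, and then Part 2. ∎

### 5.2 Information Growth Analysis

We first bound how far private messages can move a product measure.

**Lemma 5.** Let $Q$ be a product measure on subsets of $[n]\setminus\{i\}$ with inclusion probabilities $q_j\le Cp$. Let $\nu\propto w_i^tQ$. For any reals $\ell_j$ and $F=\sum_j\ell_j(\mathbf 1_{j\in N}-q_j)$,

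$$\mathrm{KL}(\nu\|Q)\le C\epsilon^2d,\qquad \nu(F^2)\le CBp\sum_j\ell_j^2.$$

*Proof.* Let $\nu_j$ be the conditional probability of $j\in N$ given the other coordinates. Privacy gives $|\nu_j-q_j|\le C\epsilon q_j$. By tensorization of entropy for product measures [21],

$$\mathrm{KL}(\nu\|Q)\le\sum_j\nu\big[\mathrm{KL}(\mathrm{Ber}(\nu_j)\|\mathrm{Ber}(q_j))\big]\le C\epsilon^2\sum_jq_j.$$

For the second bound, $F-\ell_j\mathbf 1_{j\in N}$ does not depend on coordinate $j$. Hence

$$\begin{aligned}\nu(F^2)&=\sum_j\ell_j^2\,\nu\big(\nu_j(1-\nu_j)\big)+\nu\Big(F\sum_j\ell_j(\nu_j-q_j)\Big)\\&\le Cp\sum_j\ell_j^2+C\sqrt{\nu(F^2)}\Big(\epsilon^2dp\sum_j\ell_j^2\Big)^{1/2}.\end{aligned}$$

Solving this quadratic inequality proves the claim. ∎

The next lemma is the central estimate.

**Lemma 6.** Let $\tau\le\tau'$ be observable. Outside an event of probability $n^{-1/4}$, the following holds. If

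$$n^{-0.015}\le\|M(\tau')\|\le2n^{-0.01}\quad\text{and}\quad\|M(\tau)\|\le\tfrac12\|M(\tau')\|,$$

then

$$K(\tau')-K(\tau)\ge\frac{c}{dB^3}\quad\text{and}\quad K(\tau')\le C\epsilon^2d+n^{-0.015}.\tag{5}$$

*Proof.* **Step 1: passing to decoupled measures.** Write $w,\rho,\chi$ for the functions at time $\tau$, and use primes for time $\tau'$. Alongside $b_i'$, define

$$b_i(g)=\frac{\bar Z_i(gw_i)}{\bar Z_i(w_i)},\qquad b_i^0(g)=\frac{\bar Z_i(g)}{\bar Z_i(1)}.$$

All three measures use the same $\bar Z_i$, built at time $\tau'$. Put

$$\bar M_{il}=b_i(s\rho_{il}),\qquad\bar M'_{il}=b_i'(s\rho'_{il}),\qquad z_{ji}=\mathbb E[\sigma_j\rho'_{ji}(N_j)\mid\mathcal F].$$

Lemmas 3 and 4 give

$$M_{il}(\tau)\approx\bar M_{il},\quad M_{il}(\tau')\approx\bar M'_{il},\quad z_{ji}\approx\bar M'_{ji},\quad b_i^0(s)\approx0.\tag{6}$$

The last relation uses Lemma 3 starting at time zero. Next define

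$$\delta_i(N)=\frac1n\sum_{j\ne i}(\chi'_{ij}(N)-\chi_{ij}(N))^2,\qquad\Delta_i=\mathrm{KL}(b_i'\|b_i)+b_i'(\delta_i).$$

Let $\Delta_i^0$ be the same quantity with $\tau$ replaced by zero. We claim that

$$K(\tau')-K(\tau)\approx\frac1n\sum_i\Delta_i,\qquad K(\tau')\approx\frac1n\sum_i\Delta_i^0.\tag{7}$$

Indeed,

$$\mathrm{KL}(b_i'\|b_i)=b_i'\big(\ln(w_i'/w_i)\big)-\ln\bar Z_i(w_i')+\ln\bar Z_i(w_i).$$

By Lemmas 3 and 4, its average approximates the increment of the logarithmic part of $K$. The formula also shows that $\Delta_i\le n^{o(1)}$.

The increment of $\|X-1\|^2$ equals $\frac1n\sum_i\delta_i(N_i)$ plus

$$\frac2{n^2}\sum_{i,j}(X_{ij}(\tau)-1)(X_{ij}(\tau')-X_{ij}(\tau)).$$

Different rows contribute orthogonal martingale increments, since only one node writes at a time. This cross term therefore has second moment $O(1/n)$. Applying Part 3 of Lemma 4 to $\delta_i$ completes the proof of (7).

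By Markov's inequality, outside an event of probability $n^{-1/4}$, each relation in (6) and (7) has squared error at most $n^{-0.05}$ after averaging over its indices. We work outside this event. Put $\Gamma=\|M(\tau')\|^2\ge n^{-0.03}$. Then $\|\bar M'\|^2\le2\Gamma$.

**Step 2: what a list says about a label.** Let $r_{ji}$ and $a_j$ be the conditional means of $\rho'_{ji}(N_j)$ and $\sigma_j$ given $\mathcal F$. Expanding $\bar Z_i$ gives

$$b_i^0(s,N)\propto\prod_{j\in N}p(r_{ji}+\gamma sz_{ji})\prod_{j\notin N\cup\{i\}}(1-p-\gamma psa_j).$$

Given $s$, this is a product measure $Q_s$. Since $|z_{ji}|\le r_{ji}$ and $\gamma<1$, its inclusion probabilities $q_j^s$ lie in $[cp,Cp]$. The difference $\ell_j$ between the log-odds of $q_j^+$ and $q_j^-$ satisfies $|\ell_j|\le C(|z_{ji}|+p)$. For either $s$,

$$\ln\frac{Q_+(N)}{Q_-(N)}=\sum_j\ell_j(\mathbf 1_{j\in N}-q_j^s)+s\,\mathrm{KL}(Q_s\|Q_{-s}),$$

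and $\mathrm{KL}(Q_s\|Q_{-s})\le\sum_j\ell_j(q_j^+-q_j^-)\le Cp\sum_j\ell_j^2$.

The weights $w_i,w_i'$ do not depend on $s$. Hence $b_i^0$, $b_i$ and $b_i'$ share the same conditional mean of $s$ given $N$, namely

$$\theta_i(N)=\tanh\Big(\operatorname{artanh}b_i^0(s)+\tfrac12\ln\frac{Q_+(N)}{Q_-(N)}\Big).$$

Let $\Theta_i=b_i(\theta_i^2)+b_i'(\theta_i^2)$. Use the inequality $\tanh^2(x+y+z)\le3(\tanh^2x+y^2+|z|)$ and apply Lemma 5 conditionally on $s$. This yields

$$\Theta_i\le CdB\Big(\frac1n\sum_j(\bar M'_{ji})^2+e_i\Big),\tag{8}$$

where $e_i=p^2+b_i^0(s)^2+\frac1n\sum_{j\ne i}(z_{ji}-\bar M'_{ji})^2$. The average of $e_i$ is $O(n^{-0.05})$. Averaging (8) therefore gives $\frac1n\sum_i\Theta_i\le CdB\Gamma$.

We also need a bound for each node, because a protocol could concentrate on its best-informed nodes. Since $|\rho'_{ji}-1|\le C\epsilon$,

$$|\bar M'_{ji}|\le|b_j'(s)|+\big|b_j'(\theta_j(\rho'_{ji}-1))\big|\le|b_j'(s)|+C\epsilon\sqrt{\Theta_j}.$$

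The columns $l>n$ show that $\frac1n\sum_jb_j'(s)^2\le2\Gamma$. Thus $\frac1n\sum_j(\bar M'_{ji})^2\le CB^2\Gamma$ for every $i$. Substituting in (8),

$$\Theta_i\le CdB^3\Gamma+CdBe_i.\tag{9}$$

**Step 3: the cost of a doubling.** Decompose

$$\bar M'_{il}-\bar M_{il}=b_i'\big(\theta_i(\rho'_{il}-\rho_{il})\big)+(b_i'-b_i)(\theta_i\rho_{il}).$$

For the first term, use Cauchy–Schwarz and $|\rho'_{il}-\rho_{il}|\le C|\chi'_{il}-\chi_{il}|$ for $l\in[n]\setminus\{i\}$. For other $l$ this term is zero. For the second term, Cauchy–Schwarz gives

$$\big((b'-b)(f)\big)^2\le2\big(b(f^2)+b'(f^2)\big)\sum(\sqrt{b'}-\sqrt b)^2,$$

and the last sum is at most $\mathrm{KL}(b'\|b)$. Together these bounds give

$$\frac1n\sum_l(\bar M'_{il}-\bar M_{il})^2\le C\Theta_i\Delta_i.$$

Average over $i$, and use (9) and the doubling hypothesis:

$$(\tfrac14-o(1))\Gamma\le\|\bar M'-\bar M\|^2\le CdB^3\Gamma\cdot\frac1n\sum_i\Delta_i+n^{-0.04+o(1)}.$$

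The final term is $o(\Gamma)$, so $\frac1n\sum_i\Delta_i\ge c/(dB^3)$. The error $n^{-0.025}$ in (7) is $o(1/(dB^3))$. This proves the first part of (5).

**Step 4: the total budget.** We have $1\pm b_i^0(s)\ge n^{-o(1)}$. The relative entropy between the label marginals of $b_i'$ and $b_i^0$ is therefore at most $b_i'(s)^2+n^{o(1)}|b_i^0(s)|$. Given the label, Lemma 5 bounds the remaining relative entropy by $C\epsilon^2d$. Since also $\delta_i\le C\epsilon^2$,

$$\frac1n\sum_i\Delta_i^0\le C\epsilon^2d+2\Gamma+n^{-0.025+o(1)}.$$

The second part of (5) follows from (7) and $\Gamma\le4n^{-0.02}$. ∎

### 5.3 Threshold Analysis

The times at which $\|M\|$ doubles depend on the hidden graph, so Lemma 6 does not apply to them directly. A union bound over all $T$ steps would restrict the length of the protocol. We instead construct a short list of observable times that meets every doubling.

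Let $h_a=2^an^{-0.015}$ for $0\le a\le L=\lfloor0.005\log_2n\rfloor$. Suppose that $\|M\|$ reaches $h_L$. For $1\le a\le L$, let $v_a$ be the first time with $\|M\|\ge h_a$, and let $u_a$ be the last earlier time with $\|M\|\le h_{a-1}$.

One bit changes the writer's row of $M$ by $O(1)$ per entry. By the derivative bound in Lemma 3, it changes every other entry by at most $pn^{o(1)}$. So $\|M\|$ has jumps of size $O(n^{-1/2})$, and

$$h_{a-1}<\|M(t)\|\le2h_a\qquad\text{for }u_a<t\le v_a.\tag{10}$$

**Lemma 7.** There are side information and observable times $t_1\le\dots\le t_{\lfloor n^{0.1}\rfloor}$ with the following property. With probability $1-o(1)$, either $\|M\|$ never reaches $h_L$, or every interval $(u_a,v_a]$ contains one of these times.

*Proof.* A *probe* consists of a uniform node $i$, a uniform $l\in[2n]$, and a trial state $(s,\tilde N)$ for $i$. Generate the trial state by thinning a set $S$, and reveal the states of $S\cup\{i\}$. We draw $\lceil n^{0.04}\rceil$ independent probes. This is permitted side information.

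Let $\tilde N+l$ mean $\tilde N\cup\{l\}$ if $l\in[n]\setminus\{i\}$, and $\tilde N$ otherwise. For each probe, the observer can compute

$$\Lambda_t=\frac{w_i^t(\tilde N+l)}{w_i^t(N_i)}\prod_{j\in\tilde N}X_{ji}(t).$$

Given $\omega$ and the probe, this is a martingale, since its factors are martingales and only one moves at a time. Also $\Lambda_t\le Ce^{\epsilon(2|\tilde N|+|N_i|)}$.

Let $\eta=n^{-0.02}$. A probe *marks* a time when $\Lambda$ has moved by at least $\eta$ since its previous mark, or since time zero if there is none. Its expected number of marks is at most $\mathbb E\Lambda_T^2/\eta^2\le n^{0.04+o(1)}$. With probability $1-o(1)$, the probes have at most $n^{0.1}$ marks in total. Let $t_j$ be the $j$th marked time, or $T$ if it does not exist.

It remains to show that each interval is marked. By (3) and a binomial tail bound, with probability $1-o(1)$ all nodes satisfy $e^{\epsilon|N_i|}\le n^{o(1)}$ and $|N_i|\le n^{0.02}$. Fix such an $\omega$ and the whole transcript. The probes remain independent. Write $\mathbb E_*$ for the mean over one probe.

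Unless $\tilde N$ meets $N_i\cup\{l\}$, an event of probability at most $n^{-0.9}$, we have

$$w_i^t(N_i)\Lambda_t=\rho_{il}^t(\tilde N)\,w_i^t(\tilde N)\prod_{j\in\tilde N}\rho_{ji}^t(N_j).$$

By Hölder's inequality, uniformly in $t$,

$$M_{il}(t)=\frac{\mathbb E_*[s\Lambda_t\mid i,l]}{\mathbb E_*[\Lambda_t\mid i,\ l>n]}+O(n^{-0.4}).$$

The numerator has magnitude at most $n^{o(1)}$, and the denominator is at least $n^{-o(1)}$. Consequently,

$$n^{-0.03}\le\|M(v_a)-M(u_a)\|^2\le n^{o(1)}\,\mathbb E_*(\Lambda_{v_a}-\Lambda_{u_a})^2+O(n^{-0.8}).$$

Let $\pi_a$ be the probability that a probe has a mark in $(u_a,v_a]$. Without such a mark, $|\Lambda_{v_a}-\Lambda_{u_a}|<2\eta$. Hölder's inequality bounds the last expectation by $4\eta^2+n^{o(1)}\pi_a^{0.9}$. Hence $\pi_a\ge n^{-0.035}$. The probability that some interval has no mark is at most $L\exp(-n^{0.005})=o(1)$. ∎

**Theorem 3.** There is a constant $c_1>0$ with the following property. Suppose that $\epsilon\le\epsilon_0$, $1\le d\le n^{0.01}$, and

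$$\epsilon^2d^2(1+\epsilon^2d)^3\le c_1\ln n.$$

Then every $\epsilon$-edge locally private protocol has $I(\sigma;\Pi)=o(n)$ and expected overlap $o(1)$.

*Proof.* Taking $c_1\le1$ ensures Assumption 2. Apply Lemma 6 to every pair among time zero and the times in Lemma 7. There are $O(n^{0.2})$ pairs, so all its conclusions hold together with probability $1-o(1)$.

Work on this event and the event of Lemma 7, and suppose that $\|M\|$ reaches $h_L$. Choose one listed time in $(u_a,v_a]$ for each $a=3,6,9,\dots$ up to $L$. By (10) and the definition of $v_a$, these times increase, and $\|M\|$ at least doubles from each to the next. Summing (5), starting from $K(0)=0$, gives

$$\lfloor L/3\rfloor\frac{c}{dB^3}\le C\epsilon^2d+n^{-0.015}.$$

Thus $c\ln n\le C\epsilon^2d^2B^3+o(1)$, which is false when $c_1$ is small enough. We conclude that $\|M(T)\|\le n^{-0.01}$ with probability $1-o(1)$.

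Let $m_i=\mathbb E[\sigma_i\mid U_i,\Pi]$. The columns $l>n$ of $M$ show that $\sum_i\mathbb Em_i^2=o(n)$. A sign with mean $m$ has entropy at least $\ln2-m^2$. By the chain rule, and because conditioning reduces entropy,

$$I(\sigma;\Pi)\le\sum_i\big(\ln2-H(\sigma_i\mid U_i,\Pi)\big)\le\sum_i\mathbb Em_i^2=o(n).$$

For each fixed sign vector $x$, we have $\mathbb E\exp(\langle x,\sigma\rangle^2/(4n))\le\sqrt2$. The variational formula for relative entropy then gives

$$\mathbb E\langle\hat\sigma,\sigma\rangle^2\le4n\big(I(\sigma;\Pi)+\ln\sqrt2\big)=o(n^2).\qquad∎$$

**Corollary 1.**

1. Let $\ln n\le d\le n^{0.01}$. Weak recovery is impossible for $\epsilon\le c\sqrt{\ln n}/d$. Overlap $1-o(1)$ is attainable for $\epsilon\ge C\sqrt{\ln n}/d$.
2. Fix any $\epsilon>0$. Weak recovery is impossible for $1\le d\le c(\ln n)^{1/5}$. Overlap $1-o(1)$ is attainable for $d\ge C(\ln n)^{2/3}$. Here $c$ and $C$ depend on $\gamma$ and $\epsilon$.

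*Proof.* For Part 1, put $\epsilon=a\sqrt{\ln n}/d$, so that $B\le1+a^2$. Theorem 3 applies when $a^2(1+a^2)^3\le c_1$. Theorem 2 applies for a constant $a$ with $a^2\ge C_1\sqrt{1+a^2}$, and the resulting protocol is also private for every larger budget. For Part 2, we have $B=\Theta(d)$. Apply Theorem 3, and apply Theorem 2 with budget $\min\{\epsilon,1\}$. ∎

## 6 Conclusion and Discussion

For $\ln n\le d\le n^{0.01}$, removing the trusted curator multiplies the privacy budget needed for weak recovery by $\Theta(\sqrt{\log n})$. A protocol that reads each edge once is optimal up to a constant factor, even against protocols that reuse edges and interact without limit. At bounded degree, no fixed budget suffices, however far the model lies above the Kesten–Stigum threshold.

Several questions remain. We have not matched the leading constants or proved the lower bound for $d>n^{0.01}$. At fixed $\epsilon$, the exponent of $\log n$ in the required degree is determined only to lie between $1/5$ and $2/3$. The lower bound concerns pure privacy of each user's list on a public board. It does not cover approximate privacy, private channels, or the weaker requirement that compares only inputs in which both endpoints' lists change together.
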